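\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}

\newtheorem{Proposition}{Proposition}
\newtheorem{Example}{Example}

\newcommand{\dc}{\mathrm{do}\,}
\newcommand{\se}{\mathrm{H}}
\newcommand{\kl}{\mathrm{D}}
\newcommand{\An}{\mathrm{An}}
\newcommand{\PA}{\mathrm{PA}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\ind}{\perp\!\!\!\perp}

\title{A short proof of the entropy bound for approximate counterfactuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A graphical causal model does not determine counterfactual probabilities. Geiger, Carata and Sch\"olkopf showed that it does determine an approximation to them, whose average Kullback--Leibler error is at most the conditional entropy of the evidence given the root variables.

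We give a short proof of this result, including its generalization to other conditioning sets. After one structural observation, the proof needs only the inequality $P(A)\geq P(A\cap B)$ and the concavity of the logarithm. It bounds the error for each individual observation, and the original statement is the average of these bounds. The same calculation proves their second result, on approximate integration of causal knowledge.
\end{abstract}

\section{Introduction}

After seeing a server respond slowly, one may ask how it would have responded under a lighter load. The exact answer depends on structural equations, whereas experiments usually reveal only conditional distributions. Motivated by such debugging questions, Geiger, Carata and Sch\"olkopf \cite{GCS} defined an approximate counterfactual that can be computed from the conditional distributions, and bounded its error by a conditional entropy.

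Their proof compares the true and the approximate counterfactual through the posterior distribution of the hidden noise. We show that this posterior can be avoided: the two probabilities of each outcome can be compared directly.

\subsection{Contributions}

\begin{itemize}
\item We give a short, self-contained proof of the entropy bound (Proposition \ref{prop:cf}) and of its generalization (Proposition \ref{prop:gen}), under the original hypotheses. It uses no data processing inequality, no mutual information and no chain rule for information quantities.
\item The proof gives a bound for every single value of the evidence, Equation (\ref{eqn:single}), which can also be computed from the graphical model.
\item The same calculation gives the bound for approximate integration (Proposition \ref{prop:int}).
\end{itemize}
Apart from the refinement (\ref{eqn:single}), the three propositions are due to \cite{GCS}, and we keep their numbering.

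\subsection{Structure}

\begin{itemize}
\item Section \ref{sec:background} fixes notation;
\item Section \ref{sec:results} states the results and explains the idea of the proof;
\item Section \ref{sec:related} compares the argument with earlier work, and Section \ref{sec:conclusions} concludes;
\item Appendix \ref{sec:appendix} contains the complete proofs.
\end{itemize}

\section{Background}
\label{sec:background}

\subsection{Causal models}

As in \cite{GCS}, all variables are discrete; see \cite{Pearl} for a general introduction. A \emph{graphical causal model (GCM)} $M$ is a finite directed acyclic graph with a conditional distribution $p(a|\pa_A)$ for each node $A$ given its parents $\PA_A$. A \emph{functional causal model (FCM)} $M_0$ specifies equations $A=f_A(\PA_A,U_A)$, where the \emph{background variables} $U=(U_A)_A$ are independent. It \emph{induces} the GCM with $p(a|\pa_A)=P(f_A(\pa_A,U_A)=a)$.

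Let $X$ be a set of variables. Replace their equations by the constants $x$, and solve the system with the same $U$. For each set of variables $Y$ this defines a random variable $Y_x$ (written $Y_{\dc X=x}$ in \cite{GCS}) on the original probability space. Since the $U_A$ are independent, the new solution equals a given configuration with $X=x$ with probability $\prod_{A\notin X}p(a|\pa_A)$. This product is the \emph{post-interventional distribution} of $M$. In particular,
\begin{align}
p(Y=y\,|\,\dc x,w)=P(Y_x=y\,|\,W_x=w). \label{eqn:do}
\end{align}
We say that $X$ \emph{does not influence} $W$ if $W_x=W$ for all $x$. This holds whenever no directed path leads from $X$ to $W$.

We write $\An(Z)$ for $Z$ together with its ancestors. The notation $(Y\ind \An(Z)\,|\,Z)_M$ means that $Y\setminus Z$ and $\An(Z)\setminus Z$ are disjoint and d-separated by $Z$. A directed path has no colliders, so this condition implies:
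\begin{align}
\text{every directed path from $\An(Z)$ to $Y$, of length $\geq 0$, meets $Z$.} \label{eqn:paths}
\end{align}
We use nothing else about d-separation.

\subsection{Entropy and divergence}

For a joint distribution $p$ and a conditional distribution $q$, put
\begin{align*}
\se(E|Z)&=\sum_{e,z}p(e,z)\log\frac{1}{p(e|z)}, &
\kl\big(p(T|e)\,\|\,q(T|e)\big)&=\sum_t p(t|e)\log\frac{p(t|e)}{q(t|e)} .
\end{align*}
The average of the latter with weights $p(e)$ is denoted by $\kl(p(T|E)\,\|\,q(T|E))$. These quantities may be $+\infty$. Terms of weight zero are omitted from all sums.

\section{Two approximations and their error bounds}
\label{sec:results}

\subsection{Approximate counterfactuals}

Let $E,X,Y$ be sets of variables, not necessarily disjoint. Given evidence $E=e$, the \emph{structural counterfactual probability} \cite{Pearl} is
\begin{align*}
p(Y_x=y\,|\,e)=\sum_u p(Y=y\,|\,\dc x,u)\,p(u|e).
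\end{align*}
The first factor is the indicator that $Y_x=y$ when $U=u$. So this is the ordinary conditional distribution of the random variable $Y_x$ given $E=e$.

Let $Z$ be the set of root (parentless) variables of $M$, and let $W:=Z\setminus X$. The \emph{approximate counterfactual} of \cite{GCS} is
\begin{align}
\tilde p(Y_x=y\,|\,e):=\sum_w p(Y=y\,|\,\dc x,w)\,p(w|e). \label{eqn:approx}
\end{align}

\begin{Proposition}
\label{prop:cf}
For every FCM that induces $M$, all $E,X,Y$ and every value $x$,
\begin{align*}
\kl\big(p(Y_x|E)\,\|\,\tilde p(Y_x|E)\big)\leq \se(E|Z).
\end{align*}
\end{Proposition}

The idea is as follows. Put $T=Y_x$. The roots are independent of the remaining noise, which turns (\ref{eqn:approx}) into $\sum_z p(t|z)\,p(z|e)$. Replacing $p(t|z)$ by the smaller number $p(t,e|z)$ leaves the true probability $p(t|e)$ times an average of the numbers $p(e|z)$. It remains to take logarithms. Section \ref{sec:proof_cf} carries this out for more general sets $Z$, and shows that whenever $p(e)>0$,
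\begin{align}
\kl\big(p(Y_x|e)\,\|\,\tilde p(Y_x|e)\big)\leq \sum_z p(z|e)\log\frac{1}{p(e|z)} . \label{eqn:single}
\end{align}

\begin{Example}[The bounds are attained]
Let $X$ be a fair bit and $Y=X\ \mathrm{XOR}\ U_Y$, where $U_Y$ is a bit with $P(U_Y=1)=\varepsilon\in(0,1)$. (The case $\varepsilon=\frac12$ appears in \cite{GCS}.) Here $Z=\{X\}$ and $W$ is empty. The evidence $E=(X,Y)$ determines $U_Y$, and hence $Y_x$. The approximation gives the correct value of $Y_x$ probability $1-\varepsilon$ if the two observed bits agree, and probability $\varepsilon$ otherwise. Both sides of (\ref{eqn:single}) equal $\log\frac{1}{1-\varepsilon}$ in the first case and $\log\frac1\varepsilon$ in the second. For small $\varepsilon$ the average error is small, and (\ref{eqn:single}) singles out the rare observations for which the error is large.
\end{Example}

\subsection{Approximate integration}

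Now let $C,X_0,\ldots,X_K,Z$ be any discrete random variables, and abbreviate $\mathbf{x}=(x_0,\ldots,x_K)$. Suppose that the mechanism $p(z|\mathbf{x})$ is given for all $\mathbf{x}$, but that its inputs are known only through the marginals $p(x_k,c)$. The estimate of $p(z)$ proposed in \cite{GCS} is
\begin{align*}
\bar p(z):=\sum_{\mathbf{x},c}p(z|\mathbf{x})\,p(c)\prod_{k=0}^K p(x_k|c).
\end{align*}

\begin{Proposition}
\label{prop:int}
Under the assumption $Z\ind C\,|\,X_0,\ldots,X_K$,
\begin{align*}
\kl\big(p(Z)\,\|\,\bar p(Z)\big)\leq\sum_{k=1}^K \se(X_k|C).
\end{align*}
\end{Proposition}

The proof is in Section \ref{sec:proof_int}. The statement in \cite{GCS} sums over all $k$, but the proof given there also shows that the term $k=0$ can be left out.

\section{Related work}
\label{sec:related}

The only earlier proof of Propositions \ref{prop:cf} and \ref{prop:gen} that we know of is the original one \cite[Section A.1]{GCS}. It separates the background variables that influence $Z$ from the others, called $U_0$, and rewrites both counterfactuals as mixtures over $(W,U_0)$. Monotonicity of the divergence then bounds the error by the mutual information between $(W,E)$ and $U_0$, which is estimated with the chain rule. This takes three chains of equations and inequalities, with 25 steps in all. We borrow the splitting of the background variables from that proof. We use it only for the identity (\ref{eqn:identity}), after which the background variables play no further role. Identities of this kind are standard in the theory of potential outcomes; see Pearl \cite[Chapter 7]{Pearl} and Malinsky et al.\ \cite{MSR}.

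Bounding the probability of a potential outcome from below by intersecting it with an observed event is the idea behind Manski's bounds \cite{Manski}. Its logarithmic form, $\kl(p(T|e)\,\|\,p(T))\leq\log(1/p(e))$, is folklore, and is what our calculation gives for constant $Z$. The closest result to (\ref{eqn:single}) that we know of is by Jung and Kang \cite{JK}. They bound the divergence between an observational and an interventional distribution, at fixed covariates, by the negative logarithm of the propensity score, and they treat general $f$-divergences as well. In (\ref{eqn:single}) the evidence is arbitrary and $Z$ need not be observed. Balke and Pearl \cite{BP} take a different route, bounding counterfactual probabilities by optimizing over the compatible functional models.

\section{Conclusions}
\label{sec:conclusions}

The causal assumptions enter the entropy bound in one place: they ensure that $p(Y\,|\,\dc x,w)$ is the distribution of $Y_x$ given $Z=z$. The rest is a two-line inequality valid for any three discrete random variables. Because this inequality holds before averaging, it also gives a guarantee for the particular observation that one wants to debug.

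\appendix

\section{Appendix}
\label{sec:appendix}

\subsection{General form and proof of Proposition \ref{prop:cf}}
\label{sec:proof_cf}

\begin{Proposition}[General form of Proposition \ref{prop:cf}]
\label{prop:gen}
Let $M$ be induced by an FCM, and let $E,X,Y,Z$ be sets of its variables. Assume that $(Y\ind\An(Z)\,|\,Z)_M$ and that $X$ does not influence $W:=Z\setminus X$. Define $\tilde p$ by (\ref{eqn:approx}) with this $W$. Then (\ref{eqn:single}) holds whenever $p(e)>0$, and
\begin{align}
\kl\big(p(Y_x|E)\,\|\,\tilde p(Y_x|E)\big)\leq \se(E|Z). \label{eqn:average}
\end{align}
\end{Proposition}

Proposition \ref{prop:cf} is the case where $Z$ is the set of roots. Indeed, $\An(Z)\setminus Z$ is then empty, and no directed path leads from $X$ to a root outside $X$.

\begin{proof}
Write $T=Y_x$, and let $U'$ consist of the $U_A$ with $A\notin\An(Z)$. Since $Z$ is a function of the other background variables, it is independent of $U'$.

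Compute $T$ by substituting the structural equations backwards from $Y$, stopping at the variables in $X\cup Z$. After the intervention, these have the values $x$ and $W_x=W$. Every variable whose equation is used has a directed path to $Y$ that avoids $Z$, so it lies outside $\An(Z)$ by (\ref{eqn:paths}). Hence $T=g(W,U')$ for some function $g$. If $p(z)>0$ and $w$ is the $W$-part of $z$, it follows that
\begin{align}
p(t|z)=P\big(g(w,U')=t\big)=p(t|w)=p(Y=t\,|\,\dc x,w). \label{eqn:identity}
\end{align}
The first two equalities use independence, and the last is (\ref{eqn:do}) with $W_x=W$.

Now let $p(t,e)>0$. By (\ref{eqn:identity}), the inequality $p(t|z)\geq p(t,e|z)$ and Bayes' rule, in this order,
\begin{align}
\tilde p(t|e)=\sum_z p(t|z)\,p(z|e)\;\geq\;\sum_z p(t,e|z)\,p(z|e)=p(t|e)\sum_z p(z|t,e)\,p(e|z). \label{eqn:key}
\end{align}
The right-hand side is positive, and concavity of the logarithm gives
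\begin{align*}
\log\frac{p(t|e)}{\tilde p(t|e)}\leq\sum_z p(z|t,e)\log\frac{1}{p(e|z)} .
\end{align*}
Averaging with weights $p(t|e)$ yields (\ref{eqn:single}). Averaging that with weights $p(e)$ yields (\ref{eqn:average}).
\end{proof}

\subsection{Proof of Proposition \ref{prop:int}}
\label{sec:proof_int}

\begin{proof}
We have $p(c)\,p(x_0|c)=p(x_0,c)\geq p(\mathbf{x},c)$, and the assumption says that $p(z|\mathbf{x})\,p(\mathbf{x},c)=p(z,\mathbf{x},c)$. So for $p(z)>0$,
\begin{align*}
\bar p(z)\geq p(z)\sum_{\mathbf{x},c}p(\mathbf{x},c|z)\prod_{k=1}^K p(x_k|c)>0 .
\end{align*}
Concavity of the logarithm gives
\begin{align*}
\log\frac{p(z)}{\bar p(z)}\leq\sum_{\mathbf{x},c}p(\mathbf{x},c|z)\sum_{k=1}^K\log\frac{1}{p(x_k|c)} ,
\end{align*}
and averaging with weights $p(z)$ yields the claim.
\end{proof}

\end{document}
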